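# Rényi Limits of Ensemble Weights and Structural Uncertainty in Bayesian Nonparametric Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayesian nonparametric ensemble (BNE) passes an ensemble's distribution function through a flexible calibration function. Every choice of ensemble weights can then reproduce the data distribution exactly. We ask what the posterior of the weights converges to, and what the reported structural uncertainty measures. For smooth positive densities on a bounded range and a fixed Matérn kernel, one Rényi divergence answers both questions. The unidentified parameters concentrate, at an explicit rate, on the ensemble closest to the truth in this divergence, whose order is set by the kernel and the number of covariates. The mutual-information uncertainty at each location is asymptotically an explicit function of the same divergence. As a consequence, BNE's bias diagnostic can become certain that an unbiased ensemble is biased. We also show that calibrating the log density reverses the effect, so that the posterior selects the worst-fitting base model. The proofs compare the posterior with a Gaussian measure by optimal transport and allow effective dimension $n^\gamma$ for every $\gamma<1$.

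## 1 Introduction

Users of an ensemble system want to know which base models to trust, whether the combined prediction is biased, and how much uncertainty is due to misspecification. The Bayesian nonparametric ensemble of Liu, Paisley, Kioumourtzoglou and Coull [1] addresses these needs with ensemble weights $\omega$, a residual process $\delta$ and a calibration function $G$. The posterior of $\delta$ is used to detect bias. The mutual information between the parameters and a new outcome is used to measure *epistemic uncertainty*, which is split into *parametric* and *structural* parts.

These uses give a meaning to the individual components. However, $G$ can undo any error in $(\omega,\delta)$, so the likelihood does not identify them. Consistency of the predictive distribution therefore does not tell us what they estimate. Nor does it tell us whether structural uncertainty carries any information about misspecification.

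Supplementary Section A reviews related work. In short, the theory for constrained and logistic Gaussian process priors gives contraction rates up to constants [2, 3, 4]. Here the answer depends on the constant, because every value of the weights has a log evidence of the same order. Exact constants are known in regular finite-dimensional models [5, 6], can be computed in conjugate Gaussian models, and have been derived formally for a one-dimensional log-density prior [7, 8]. We know of no rigorous counterpart for the priors considered here.

We make three contributions. 1) We find the leading term of BNE's log evidence, uniformly in the ensemble parameters, and deduce that they converge to a Rényi projection of the truth (Section 3.1). 2) We find the exact limit of the rescaled epistemic uncertainty as a function of location, and its ratio to the actual error (Section 3.2). 3) We show that a logistic calibration prior selects the worst base model (Section 3.3), and that BNE's bias diagnostic can raise a false alarm (Section 4).

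## 2 Bayesian Nonparametric Ensemble on a Bounded Range

Let $y\in[0,1]$ be the outcome and $x\in[0,1]^p$ the covariate, with $p\ge0$. Write $d=p+1$ and $Q=[0,1]^d$. The observations $Z_i=(Y_i,X_i)$ are independent with density $f^*(y|x)q(x)$. We assume that $f^*\in C^\infty(Q)$ is positive and that $q$ is continuous and positive.

**Base ensemble.** The base model has density $\varphi_\theta(y|x)$ and distribution function $\Phi_\theta(y|x)$. The parameter ranges over a compact metric space $\Theta$ and has a prior $\pi$ of full support. We assume that each $\varphi_\theta$ is positive and that $\theta\mapsto\varphi_\theta$ is continuous into $C^\infty(Q)$.

The main example is $\theta=(\omega,\delta,\sigma)$, with $\varphi_\theta$ the density of
$$N\Big(\sum_jf_j(x)\omega_j+\delta(x),\ \sigma^2\Big)$$
truncated to the outcome range, for smooth base predictors $f_j$. The parameter may be infinite-dimensional. For instance, $\delta$ may be a Gaussian process with RBF kernel, conditioned on a compact subset of $C^\infty$ whose prior probability is as close to one as desired.

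**Calibration function $G$.** Fix $\nu>1$ and $\tau,\kappa>0$. Take the centred Matérn-$\nu$ field on $\mathbb R^d$ with covariance
$$(2\pi)^{-d}\int e^{i\xi\cdot(z-z')}\,\tau^2(\kappa^2+|\xi|^2)^{-\nu-d/2}\,d\xi ,$$
and let $W(u,x)$ be this field conditioned to vanish on the faces $\{0,1\}\times[0,1]^p$. The prior on $G$ is the law of $G(u|x)=u+W(u,x)$ conditioned on $\partial_uG\ge0$ on $Q$. This event has positive probability, since a centred Gaussian measure charges every ball about the origin. The choice in [1] is $\nu=3/2$.

**Model summary.** With $\theta$ and $G$ independent a priori, the model is
$$F_{\theta,G}(y|x)=G\big[\Phi_\theta(y|x)\,\big|\,x\big].\tag{1}$$
We write $f_{\theta,G}$ for its density, $\Pi_n$ for the posterior and $\bar f_n$ for the posterior predictive density. For *every* $\theta$, the function $G=F^*\circ\Phi_\theta^{-1}$ lies in the prior support and reproduces the true distribution function $F^*$.

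This is the composition model of [1] with a bounded range, exact constraints and a fixed kernel. That paper also learns the length scale, orthogonalizes kernel matrices in its sampler, and in one display writes the kernel in terms of $(y,x)$. Our theorems concern (1) as specified here.

## 3 Characterizing What BNE Learns

Let $\mathsf R_\alpha(f\|g)=(\alpha-1)^{-1}\log\int f^\alpha g^{1-\alpha}$ be the Rényi divergence. Define
$$\gamma=\frac{d}{2\nu-2+d}\in(0,1),\qquad c_*=\frac1{(2\pi)^d}\int_{\mathbb R^d}\frac{\tau^2\xi_1^2}{\tau^2\xi_1^2+|\xi|^{2\nu+d}}\,d\xi ,$$
and
$$A(\theta)=\int q(x)^\gamma\int\frac{\varphi_\theta(y|x)^{1+\gamma}}{f^*(y|x)^\gamma}\,dy\,dx=\int q(x)^\gamma\,e^{\gamma\mathsf R_{1+\gamma}(\varphi_\theta(\cdot|x)\|f^*(\cdot|x))}\,dx .$$
For $\nu=3/2$ we have $\gamma=(p+1)/(p+2)$, and $c_*=\tau/2$ if also $p=0$. Limits of random quantities are in probability under the data-generating distribution.

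### 3.1 Limit of the Ensemble Parameters

The posterior of $\theta$ is proportional to $L_n(\theta)\pi(d\theta)$, where
$$L_n(\theta)=\int\prod_{i=1}^n\frac{f_{\theta,G}(Y_i|X_i)}{f^*(Y_i|X_i)}\,\Pi(dG).$$

**Theorem 1 (Rényi Projection).** *We have*
$$\sup_{\theta\in\Theta}\Big|n^{-\gamma}\log L_n(\theta)+\frac{1-\gamma}{2\gamma}c_*A(\theta)\Big|\to0 .$$
*Consequently, for every nonempty open $U\subset\Theta$,*
$$n^{-\gamma}\log\Pi_n(\theta\in U)\to-\frac{1-\gamma}{2\gamma}c_*\Big(\inf_UA-\min_\Theta A\Big).$$

The proofs of all three theorems are in Supplementary Section B. Theorem 1 says that the posterior concentrates on the minimizers of $A$, whatever the prior $\pi$. Although all values of $\theta$ can fit the data, $G$ pays a different complexity penalty for each.

If the base family contains $f^*$, the posterior finds it. Otherwise the limit generally differs from that of the uncalibrated ensemble, which minimizes the average of $\mathrm{KL}(f^*\|\varphi_\theta)$. The divergence in $A$ runs in the opposite direction, and it weights locations by $q^\gamma$ in place of $q$.

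### 3.2 Exact Structural Uncertainty

As in [1], the epistemic uncertainty at $x$ is the posterior mutual information
$$\mathcal I_n(x)=\mathcal I\big((\theta,G),y\,\big|\,x\big)=E_{\Pi_n}\mathrm{KL}\big(f_{\theta,G}(\cdot|x)\,\|\,\bar f_n(\cdot|x)\big).$$

**Theorem 2 (Uncertainty Map).** *Suppose that all minimizers of $A$ have the same density $\varphi^\circ$, and let*
$$J(x)=\frac{c_*}2\,q(x)^{\gamma-1}\exp\Big\{\gamma\,\mathsf R_{1+\gamma}\big(\varphi^\circ(\cdot|x)\,\|\,f^*(\cdot|x)\big)\Big\}.$$
*Then*
$$\int\big|n^{1-\gamma}\mathcal I_n(x)-J(x)\big|\,dx\to0,\qquad\frac{\int\mathrm{KL}\big(\bar f_n(\cdot|x)\|f^*(\cdot|x)\big)q(x)\,dx}{\int\mathcal I_n(x)q(x)\,dx}\to1-\gamma .$$

The structural uncertainty due to $G$ is defined in [1] as $\mathcal I_n$ minus the epistemic uncertainty of the model without $G$. It has the same limit whenever the subtracted term is $o(n^{\gamma-1})$.

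For example, fix $\sigma$ and let the location be a linear combination of finitely many linearly independent predictors. Give the coefficients a Gaussian prior restricted to a convex compact set. The model without $G$ is then an exponential family whose negative log posterior has Hessian of order $n$. By the Brascamp–Lieb inequality its posterior covariance, and hence its mutual information, is $O_P(1/n)$.

Structural uncertainty is thus the product of two factors. The first, $\frac12c_*(nq(x))^{\gamma-1}$, reflects the scarcity of data and is present even when the ensemble is exactly right. The second reflects misspecification and equals one precisely where $\varphi^\circ(\cdot|x)=f^*(\cdot|x)$. An uncertainty map should be divided by the first factor before it is read as a map of misspecification. For $\nu=3/2$, the reported uncertainty decays as $n^{-1/(p+2)}$ and is asymptotically $p+2$ times the actual error.

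### 3.3 Calibrating the Log Density Reverses the Selection

A common alternative to (1) places the Gaussian prior on the log density of $\Phi_\theta(Y)$ [9, 10]. Take $p=0$. Let $V$ be the centred stationary Gaussian process with spectral density $\tau^2(\kappa^2+\xi^2)^{-\nu+1/2}$, which has the same local roughness as $\partial_uW$, and set
$$f_{\theta,V}(y)=\varphi_\theta(y)\,e^{V(\Phi_\theta(y))}\Big/\int_0^1e^{V(u)}du .\tag{2}$$

**Theorem 3 (Worst-Fit Selection).** *For model (2), both conclusions of Theorem 1 hold with $A$ replaced by*
$$A_{\log}(\theta)=\int f^{*\,\gamma}\varphi_\theta^{1-\gamma}\,dy=e^{-(1-\gamma)\mathsf R_\gamma(f^*\|\varphi_\theta)} .$$

The posterior now concentrates on the base models *farthest* from the truth. If the family contains $f^*$, that member has the lowest evidence to leading order. A poor base model crowds the transformed data into a small part of $[0,1]$, where $V$ has fewer degrees of freedom to pay for. The protection that BNE enjoys in the well-specified case thus depends on the scale on which its Gaussian prior is placed.

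## 4 Application: A False Alarm in Bias Detection

BNE attributes prediction bias to $D_\delta=\delta$ and $D_G=\int(\Phi_\theta-F_{\theta,G})\,dy$. A posterior probability near 0 or 1 for the sign of either term is treated as strong evidence of bias [1].

Let $q=1$, let the ensemble predict the constant $1/2$, and let $\delta\in[-1,1]$ be a constant residual. Thus $\varphi_\delta$ is the truncated $N(\frac12+\delta,\sigma^2)$ density, with $\sigma$ fixed. By symmetry, the orthonormal polynomials of $\varphi_0$ satisfy
$$(y-\tfrac12)H_j=a_{j+1}H_{j+1}+a_jH_{j-1},\qquad a_j>0\quad(j\ge1).$$
Put $H=H_3+H_4$ and $f^*=\varphi_0(1+\varepsilon H)$. The uncorrected ensemble $\varphi_0$ has exactly the right mean and variance.

**Corollary 4 (False Alarm).** *For every sufficiently small $\varepsilon\ne0$, the posterior of $\delta$ concentrates at*
$$\delta^\circ=-(1+\gamma)\sigma^2a_4a_1^{-2}\varepsilon^2+O(|\varepsilon|^3)<0 .$$
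*Moreover, $\Pi_n(D_\delta>0)\to0$ and $\Pi_n\big(\int D_G\,dx>0\big)\to1$.*

*Proof.* At $\varepsilon=0$, Jensen's inequality shows that $A$ has its unique minimum at $0$, and $A''(0)=\gamma(1+\gamma)a_1^2/\sigma^4$. Under $\varphi_0$, the functions $y-\frac12$ and $(y-\frac12)H$ have mean zero, while $(y-\frac12)H^2$ has mean $2a_4$. For general $\varepsilon$, therefore,
$$A'(0)=\frac{1+\gamma}{\sigma^2}\int(y-\tfrac12)(1+\varepsilon H)^{-\gamma}\varphi_0\,dy=\frac{\gamma(1+\gamma)^2a_4}{\sigma^2}\varepsilon^2+O(|\varepsilon|^3).$$
Compactness and the implicit function theorem give the unique minimizer $\delta^\circ$, and Theorem 1 applies.

Next, $D_G$ is the mean of $f_{\theta,G}$ minus that of $\varphi_\delta$. The first mean, averaged over $x$, tends to $1/2$ by $L^1$ consistency (noted after Lemma 5). The second tends to a smaller number, because it is strictly increasing in $\delta$. ∎

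Both diagnostics become certain, and the two reported biases cancel. Their size depends on $\gamma$, so it changes with the smoothness of the kernel and even with the inclusion of an irrelevant covariate.

## 5 Discussion and Future Work

The calibration function changes the target of the ensemble parameters to a Rényi projection, and structural uncertainty measures the divergence that remains. A test for prediction bias should use the total correction to the mean, since its division between $\delta$ and $G$ is decided by the kernel.

Three extensions remain open. The first is a hyperprior that lets the kernel degenerate as $n$ grows. The formal analysis in [8] suggests that a roughness penalty would then compete with $A$. The second is an unbounded outcome range, where tail mismatch may dominate. The third is a density that vanishes on an interval, so that $A=\infty$. For $p=0$ and $\nu=3/2$ we expect uncertainty of order $n^{-1/3}$ in that case, governed by the Ferrari–Spohn diffusion [23], but we have not proved this.

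## Supplementary Material

## A Related Work

**Unidentified parameters.** In regular partially identified models, the conditional prior on the identified set persists in the limit [12]. Nonparametric priors can behave differently. Examples are the inconsistent location estimates of Diaconis and Freedman [14] and the kernel-dependent limit found by Tuo and Wu in computer model calibration [13]. De Blasi and Walker [11] modify the Bayesian update in an unidentified density model so that it targets the Kullback–Leibler projection. Tokdar, Jiang and Cunningham [9] observe numerically that an unidentified scale parameter is drawn to values favoured by the prior. They use a model of the form (2), with an adaptive smooth kernel that Theorem 3 does not cover.

**Evidence and mutual information.** Clarke and Barron [5] give evidence asymptotics in regular parametric models. Jain and Bates [6] give the $1/n$ term of epistemic mutual information under Bernstein–von Mises conditions. The closest precursor of Theorems 1 and 3 is the saddle-point calculation of Bialek, Callan and Strong [7], continued in [8]. It produces an Occam factor involving $\sqrt n\int\sqrt{f^*}$ for a Brownian log-density prior with a fixed base measure.

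Our Gaussian calculations use familiar ideas: log determinants [15] and equivalent kernels [16]. That undersmoothing makes a posterior conservative is known in conjugate models [17].

**Gaussian approximation.** Katsevich and Katsevich [18] expand smooth finite-dimensional Laplace integrals in dimensions well beyond $\sqrt n$. Our integral is infinite-dimensional and constrained, and its log likelihood is singular at the constraint. We use Talagrand's transport inequality [19, 20]. Its connection with exponential integrals is standard [21].

## B Proofs

Put $s=\nu-1+d/2$, so that $\gamma=d/(2s)$, and put $v=n^{\gamma-1}$. Write $Pk=\int_Qk\,f^*q$. Constants $c,C>0$ may change from line to line and do not depend on $n$ or $\theta$.

Fix an integer $M\ge s+1$ and write $|\theta-\theta'|=\|\varphi_\theta-\varphi_{\theta'}\|_{C^M(Q)}$. The family $\{\varphi_\theta\}$ is bounded in every $C^j(Q)$. By the standard entropy bound for such balls, $\Theta$ has a $1/n$-net whose log cardinality is $O(n^\epsilon)$ for every $\epsilon>0$.

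### B.1 Function Space Estimates

The reproducing kernel Hilbert space $\mathbb W$ of $W$ consists of the $w\in H^{s+1}(\mathbb R^d)$ that vanish on the two faces, with
$$\|w\|_{\mathbb W}^2=\tau^{-2}(2\pi)^{-d}\int(\kappa^2+|\xi|^2)^{s+1}|\hat w|^2 .$$
The map $\Psi_\theta(y,x)=(\Phi_\theta(y|x),x)$ is a diffeomorphism of $Q$ that fixes these faces. We work with the relative error
$$h=\frac{f_{\theta,G}}{f^*}-1=t_\theta+\frac{\partial_y(W\circ\Psi_\theta)}{f^*},\qquad t_\theta=\frac{\varphi_\theta}{f^*}-1 .$$
The monotonicity constraint is $h\ge-1$. Before it is imposed, $h$ has a Gaussian law $N_\theta$ on $C(Q)$ with mean $t_\theta$. Its Cameron–Martin space is
$$\mathbb H=\{\partial_y(w\circ\Psi_\theta)/f^*:w\in\mathbb W\},$$
with the quotient norm $\|\cdot\|_\theta$. Every $k\in\mathbb H$ has $Pk=0$.

**Lemma 1.** *The space $\mathbb H$ does not depend on $\theta$, and*
$$\|k\|_{H^s(Q)}\le C\|k\|_\theta,\qquad\|t_\theta\|_\theta\le C,\qquad\|k\|_{\theta'}\le(1+C|\theta-\theta'|)\|k\|_\theta .$$

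*Proof.* The first bound follows from $k=(\varphi_\theta/f^*)(\partial_uw)\circ\Psi_\theta$. For the second, take for $w$ an extension of $(\Phi_\theta-F^*)\circ\Psi_\theta^{-1}$.

For the third, let $\chi=\Psi_\theta\circ\Psi_{\theta'}^{-1}$. Extend $\chi-\mathrm{id}$ to a compactly supported map on $\mathbb R^d$ with $C^M$ norm $O(|\theta-\theta'|)$. When $|\theta-\theta'|$ is small, the extended $\chi$ is a diffeomorphism fixing the faces.

Give each Sobolev space $H^j$ the Fourier weight $(\kappa^2+|\xi|^2)^j$. By the chain rule, $w\mapsto w\circ\chi$ has norm $1+O(|\theta-\theta'|)$ on $L^2$ and on $H^M$. Interpolation gives the same bound on $H^{s+1}$. Since $w\circ\Psi_\theta=(w\circ\chi)\circ\Psi_{\theta'}$, the claim follows for close pairs. For other pairs, move along the segment from $\varphi_\theta$ to $\varphi_{\theta'}$ in boundedly many small steps. ∎

For real $n\ge0$, put
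$$\|k\|_{n,\theta}^2=\|k\|_\theta^2+nPk^2 .$$
For $n\ge1$, partition $Q$ into cubes $B$ of side $b=1/\lceil n^{1/(2s)}\rceil$. Then $nb^{2s}\asymp1$ and $nb^d\asymp1/v$. Fix $0<\beta<\beta'<\min(\nu-1,1)$, and define
$$|k|_B=\sup_B|k|+b^\beta\sup_{z\ne z'\in B}\frac{|k(z)-k(z')|}{|z-z'|^\beta},\qquad|k|_*=\max_B|k|_B .$$
These norms are submultiplicative.

Let $\psi(t)=t^2/(1+|t|)$. This function is even, convex and comparable to $\min(t^2,|t|)$, and it satisfies $\psi(t+t')\le C\psi(t)+C\psi(t')$. Set
$$\mathcal E(k)=\|k\|_\theta^2+nb^d\sum_B\psi(|k|_B).$$

**Lemma 2.** *For $k\in\mathbb H$,*
$$|k|_*\le C\sqrt v\,\|k\|_{n,\theta}.\tag{3}$$
*Let $\eta_0=(1-\gamma)\min\{\beta/(2d),1/5\}$. With probability tending to one, each cube contains at most $Cnb^d$ observations, and*
$$\Big|\sum_ik(Z_i)-nPk\Big|\le Cn^{-\eta_0}\,nb^d\sum_B|k|_B\quad\text{for all }k\in C^\beta(Q),\tag{4}$$
$$\mathcal E(k)\le C\Big(\|k\|_\theta^2+\sum_i\psi(k(Z_i))\Big)\quad\text{for all }k\in\mathbb H\text{ and all }\theta.\tag{5}$$

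*Proof.* The Bramble–Hilbert lemma, valid also for fractional $s$ [22], bounds the $H^s$ distance to polynomials of degree less than $s$ by the $H^s$ seminorm on a unit cube. With Sobolev embedding and scaling, it gives polynomials $r_B$ such that $|k-r_B|_B\le Cb^{s-d/2}[k]_{H^s(B)}$. Hence
$$nb^d\sum_B|k-r_B|_B^2\le C\|k\|_\theta^2.\tag{6}$$
Equivalence of norms on polynomials gives $b^d|r_B|_B^2\le C\int_Br_B^2$. Together with (6), this proves (3).

Divide each $B$ into $L^d$ congruent subcubes, where $L=\lceil n^{(1-\gamma)/(2d)}\rceil$. Each has expected count of order $n^{(1-\gamma)/2}$. By Chernoff's bound, with probability tending to one all counts are within a factor $1\pm n^{-(1-\gamma)/5}$ of their means. The oscillation of $k$ on a subcube is at most $CL^{-\beta}|k|_B$, which gives (4).

A polynomial $r$ of bounded degree satisfies $|r|\ge c|r|_B$ on some cube of side $cb$ in $B$, by Markov's inequality for its gradient. On the same event, and for large $n$, that cube contains at least $cnb^d$ observations. Thus
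$$nb^d\psi(|r_B|_B)\le C\sum_{Z_i\in B}\psi(r_B(Z_i))\le C\sum_{Z_i\in B}\psi(k(Z_i))+Cnb^d|k-r_B|_B^2 .$$
Summing over $B$ and using (6) proves (5). ∎

### B.2 A Gaussian Surrogate

Let $S(h)=\sum_ih(Z_i)$, and define the probability measure
$$\Gamma_\theta(dh)=\tilde L_n(\theta)^{-1}\exp\{S(h)-\tfrac n2Ph^2\}\,N_\theta(dh).$$
It is Gaussian with Cameron–Martin norm $\|\cdot\|_{n,\theta}$. Its covariance $K$ is the reproducing kernel for that norm, so its pointwise variance is
$$\sigma_{n,\theta}^2(z)=\sup_{k\in\mathbb H}k(z)^2/\|k\|_{n,\theta}^2\le Cv .$$
Its mean $\hat h_\theta$ is determined by $\langle\hat h_\theta,k\rangle_{n,\theta}=S(k)+\langle t_\theta,k\rangle_\theta$. The Cameron–Martin formula gives
$$\log\tilde L_n(\theta)=\tfrac12\|\hat h_\theta\|_{n,\theta}^2-\tfrac12\|t_\theta\|_\theta^2-\tfrac12\int_0^nP\sigma_{t,\theta}^2\,dt .\tag{7}$$
The last term equals $\log E\exp(-\frac n2Ph^2)$ under the centred version of $N_\theta$, as differentiation in $n$ shows.

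**Lemma 3 (Variance).** *Uniformly in $\theta$, and in $L^1(P)$,*
$$\sigma_{n,\theta}^2/v\to c_*\,q^{\gamma-1}(\varphi_\theta/f^*)^{1+\gamma}.$$
*In particular, $P\sigma_{n,\theta}^2/v\to c_*A(\theta)$ uniformly.*

*Proof.* By bounded convergence, Lemma 1 and compactness, it suffices to treat a fixed $\theta$ and an interior point $z$.

Put $z'=\Psi_\theta(z)$, $g=(f^*/\varphi_\theta)\circ\Psi_\theta^{-1}$, $m=q/g$ and $m_0=m(z')$. If $k$ is represented by $w_1\in\mathbb W$, then $k(z)=\partial_uw_1(z')/g(z')$ and $Pk^2=\int_Qm(\partial_uw_1)^2$. Let $\varrho=n^{-1/(2s)}$ and $Q_n=(Q-z')/\varrho$, and substitute $w_1(z'+\varrho\zeta)=\varrho w(\zeta)$. This yields
$$g(z')^2\sigma_{n,\theta}^2(z)/v=\sup_w\,(\partial_1w(0))^2/\mathcal N_n(w),$$
where $w$ vanishes on the rescaled faces and
$$\mathcal N_n(w)=\frac{\tau^{-2}}{(2\pi)^d}\int(\kappa^2\varrho^2+|\xi|^2)^{s+1}|\hat w|^2+\int_{Q_n}m(z'+\varrho\zeta)(\partial_1w)^2 .$$
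With $T(\xi)=\tau^2\xi_1^2|\xi|^{-2s-2}$, we claim that the supremum tends to
$$(2\pi)^{-d}\int\frac{T}{1+m_0T}\,d\xi=c_*m_0^{\gamma-1}.\tag{8}$$
The equality in (8) follows from homogeneity of $T$. The claim proves the lemma, since $m_0^{\gamma-1}g^{-2}=q^{\gamma-1}g^{-1-\gamma}$.

*Lower bound.* Any fixed $w\in C_c^\infty$ is admissible for large $n$, and
$$\mathcal N_n(w)\to(2\pi)^{-d}\int(\tau^{-2}|\xi|^{2s+2}+m_0\xi_1^2)|\hat w|^2 .$$
This form and $\partial_1w(0)$ are continuous on $H^{s+1}$. By density, we may take $\hat w=-i\xi_1/(\tau^{-2}|\xi|^{2s+2}+m_0\xi_1^2)$ on an annulus and zero elsewhere. The ratio is then the integral (8) restricted to the annulus. Let the annulus exhaust $\mathbb R^d\setminus\{0\}$.

*Upper bound.* Let $e$ be a real even Schwartz function with $\hat e\in C_c^\infty$ and $\hat e=1$ near $0$. Write
$$\partial_1w(0)=\int_{Q_n}e\,\partial_1w+(2\pi)^{-d}\int(1-\hat e)\,i\xi_1\hat w+\int_{Q_n^c}e\,\partial_1w .$$
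The last term is $o(1)\mathcal N_n(w)^{1/2}$. Indeed, $\|\partial_1w\|_2\le C\varrho^{-s}\mathcal N_n(w)^{1/2}$, while $\|e\|_{L^2(Q_n^c)}$ decays faster than every power of $\varrho$.

Cauchy–Schwarz on the other two terms bounds the limit superior of the supremum by
$$(2\pi)^{-d}\int\big\{\hat e^2/m_0+T(1-\hat e)^2\big\}.$$
The integrand is minimized by $\hat e=m_0T/(1+m_0T)$, which gives (8). Smoothly changing this function to $1$ near the origin and to $0$ near infinity costs arbitrarily little. ∎

**Lemma 4 (Mean).** *We have*

(a) $\sup_\theta\big|n^{-\gamma}\|\hat h_\theta\|_{n,\theta}^2-c_*A(\theta)\big|\to0$;

(b) $P\hat h_\theta^2/v\to(1-\gamma)c_*A(\theta)$ *for each $\theta$.*

*Moreover, for each $\epsilon>0$, with probability tending to one, the following hold for all $\theta,\theta'$ and all integers $j\ge1$:*

(c) $P(\hat h_\theta-\hat h_{\theta'})^2\le Cv|\theta-\theta'|^2+C/n$;

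(d) $E_{\Gamma_\theta}|h|_*^j\le C_j(n^\epsilon\sqrt v)^j$.

*Proof.* Let $S_\theta=\sum_iK(\cdot,Z_i)$ be the representer of $S$. By Lemma 1, $\|\hat h_\theta-S_\theta\|_{n,\theta}\le C$, so we may work with $S_\theta$. Its summands are centred, because $Pk=0$ on $\mathbb H$. Also $nPK(z,\cdot)^2\le K(z,z)\le Cv$. Therefore
$$E\|S_\theta\|_{n,\theta}^2=nP\sigma_{n,\theta}^2,\qquad\operatorname{Var}\|S_\theta\|_{n,\theta}^2\le nP\sigma_{n,\theta}^4+2n^2EK(Z_1,Z_2)^2\le Cn^\gamma .$$
With Lemma 3, this proves (a) at each fixed $\theta$.

By Lemma 1, the inner products at $\theta$ and $\theta'$ differ by a bilinear form of norm $O(|\theta-\theta'|)$. Hence
$$\|S_\theta-S_{\theta'}\|_{n,\theta}\le C|\theta-\theta'|\,\|S_{\theta'}\|_{n,\theta'}.\tag{9}$$
Passing to finite nets gives (a), and then (c).

For (b), consider the convex function
$$t\mapsto n^{-\gamma}\sup_k\{2S(k)-\|k\|_\theta^2-tnPk^2\}.$$
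The same mean and variance calculation, in the norm $\|\cdot\|_{tn,\theta}$, shows that it tends to $c_*A(\theta)t^{\gamma-1}$ for each $t>0$. Its subgradient $-PS_\theta^2/v$ at $t=1$ therefore tends to $-(1-\gamma)c_*A(\theta)$.

For (d), consider the point evaluations and scaled difference quotients that define $|\cdot|_*$. Let $\mathcal L$ consist of those whose points lie on a grid of mesh $n^{-C_0}$ in each cube. For large $C_0$, this polynomially large family satisfies
$$|k|_*\le C\max_{\ell\in\mathcal L}|\ell(k)|+Cn^{-2}\|k\|_{C^{\beta'}}.\tag{10}$$
To see this, use $\beta'>\beta$ for pairs closer than the mesh, and move other pairs to their nearest grid points.

By (3), the representer $k_\ell$ of $\ell\in\mathcal L$ has norm at most $C\sqrt v$. Thus $\|k_\ell\|_\infty\le Cv$ and $nPk_\ell^2\le Cv$. Since $\ell(S_\theta)=\sum_ik_\ell(Z_i)$, Bernstein's inequality gives
$$\Pr\big(|\ell(S_\theta)|>n^\epsilon\sqrt v\big)\le2e^{-cn^\epsilon}.$$
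Take a union bound over $\mathcal L$ and a $1/n$-net of $\Theta$. By (3), (9), (10), part (a) and the embedding $H^s\subset C^{\beta'}$, we obtain $\sup_\theta|\hat h_\theta|_*\le Cn^\epsilon\sqrt v$.

Under $\Gamma_\theta$, each $\ell(h-\hat h_\theta)$ is centred Gaussian with variance at most $Cv$. The maximum over $\mathcal L$ therefore has $j$th moment at most $C_j(v\log n)^{j/2}$.

Finally, take $\beta'<\beta''<\min(\nu-1,1)$. The embedding $\mathbb H\subset C^{\beta''}$ bounds the variances of increments by $C|z-z'|^{2\beta''}$. Kolmogorov's criterion then bounds each moment of $\|h-\hat h_\theta\|_{C^{\beta'}}$ uniformly in $n$ and $\theta$. Now (10) gives (d). ∎

### B.3 Comparing the Posterior with the Surrogate

We use Talagrand's inequality [19] in its infinite-dimensional form [20]. If $\Gamma$ is Gaussian on a separable Banach space, with Cameron–Martin norm $\|\cdot\|$, and $\mathrm{KL}(\rho\|\Gamma)<\infty$, then there is a coupling $h\sim\rho$, $h_0\sim\Gamma$ with
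$$\tfrac12E\|h-h_0\|^2\le\mathrm{KL}(\rho\|\Gamma).\tag{11}$$
The sharp constant is essential, because the left side will cancel a term in the likelihood remainder exactly.

Let $\rho_\theta$ be the posterior law of $h$ given $\theta$, and let $\eta=\min(\eta_0,\gamma)/2$.

**Lemma 5 (Comparison).** *With probability tending to one, for every $\theta$,*
$$|\log L_n(\theta)-\log\tilde L_n(\theta)|\le Cn^{\gamma-\eta},$$
*and there is a coupling $h\sim\rho_\theta$, $h_0\sim\Gamma_\theta$ with $E\,\mathcal E(h-h_0)\le Cn^{\gamma-\eta}$.*

*Proof.* Work on the events of Lemmas 2 and 4, with $\epsilon=\eta_0/8$. Put $a_n=n^{2\epsilon}\sqrt v$. Then $a_n\to0$ and
$$n(n^{-\eta_0}a_n^2+a_n^3)\le2n^{\gamma-\eta}.\tag{12}$$
Let $\lambda(t)=t-\log(1+t)$, which is at least $\psi(t)/2$. Define
$$\Delta(h)=\tfrac n2Ph^2-\sum_i\lambda(h(Z_i))$$
if $h\ge-1$, and $\Delta(h)=-\infty$ otherwise. Put $\mathcal Z=\int e^\Delta d\Gamma_\theta$. Then $d\rho_\theta=e^\Delta d\Gamma_\theta/\mathcal Z$ and $L_n=\tilde L_n\mathcal Z/p_0$, where $p_0>0$ is the probability of the monotonicity constraint.

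We first bound $\Delta(h_0+k)$ deterministically, for $k\in\mathbb H$ with $h_0+k\ge-1$. Write $a=|h_0|_*$.

*Case $a\le a_n$.* Apply (4) to $h_0^2$, and use $\lambda(t)=t^2/2+O(|t|^3)$ and (12). This gives
$$|\Delta(h_0)|\le Cn^{\gamma-\eta}.\tag{13}$$
For $|t|\le1/2$ we have
$$\lambda(t+t')-\lambda(t)-\lambda'(t)t'=\lambda\big(t'/(1+t)\big)\ge c\psi(t').$$
Consequently,
$$\begin{aligned}\Delta(h_0+k)-\tfrac12\|k\|_{n,\theta}^2\le{}&\Delta(h_0)+\Big[nP(h_0k)-\sum_i\lambda'(h_0(Z_i))k(Z_i)\Big]\\&-c\sum_i\psi(k(Z_i))-\tfrac12\|k\|_\theta^2 .\end{aligned}$$
By (5), the last line is at most $-2c_1\mathcal E(k)$ for some $c_1>0$.

Since $\lambda'(t)=t+O(t^2)$, Lemma 2 bounds the bracket by $e_n\,nb^d\sum_B|k|_B$, where $e_n=C(n^{-\eta_0}a_n+a_n^2)\to0$. For large $n$ and all $t\ge0$, we have $e_nt\le c_1\psi(t)+Ce_n^2$. The bracket is therefore at most $c_1\mathcal E(k)+Cne_n^2$, and $ne_n^2\le Cn^{\gamma-\eta}$ by (12).

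*Case $a>a_n$.* From $\lambda\ge\psi/2$,
$$\sum_i\lambda\big((h_0+k)(Z_i)\big)\ge c\sum_i\psi(k(Z_i))-Cna^2 .$$
Also $\frac n2Ph_0^2+nP(h_0k)\le Cn^2a^2+\frac14\|k\|_\theta^2$, by Lemma 1. We can again apply (5).

In both cases, then,
$$\Delta(h_0+k)\le\tfrac12\|k\|_{n,\theta}^2-c\,\mathcal E(k)+Cn^{\gamma-\eta}+Cn^2a^2\mathbf 1\{a>a_n\}.\tag{14}$$
By Lemma 4(d) with $j$ large, the last term has $\Gamma_\theta$-expectation $o(1)$.

The divergence $\mathrm{KL}(\rho_\theta\|\Gamma_\theta)=E_{\rho_\theta}\Delta-\log\mathcal Z$ is finite. Indeed, $\Delta\le n\|h\|_\infty^2$, and the density of $\rho_\theta$ with respect to $N_\theta$ grows at most polynomially. Take the coupling (11), put $k=h-h_0$, and integrate (14). The terms $\frac12E\|k\|_{n,\theta}^2$ cancel, leaving
$$\log\mathcal Z+c\,E\,\mathcal E(k)\le Cn^{\gamma-\eta}.$$
On the other hand, $\Gamma_\theta(a\le a_n)\ge1/2$, so (13) gives $\log\mathcal Z\ge-Cn^{\gamma-\eta}$. Both assertions follow. ∎

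For the convex function $\psi_n(t)=\psi(t)+t^2/n$, we have $P\psi_n(k)\le C\mathcal E(k)/n$. The coupling therefore satisfies
$$E\,P\psi_n(h-h_0)\le Cvn^{-\eta}.\tag{15}$$
Together with Lemma 4(d), this gives $E_{\Pi_n}P|h|\to0$, the $L^1$ consistency used in Section 4.

### B.4 Proof of Theorem 1

Insert Lemmas 1, 3 and 4(a) into (7), noting that $\sigma_{t,\theta}^2\le C$ for $t\le1$. Uniformly in $\theta$,
$$n^{-\gamma}\log\tilde L_n(\theta)\to\tfrac12c_*A(\theta)-\tfrac1{2\gamma}c_*A(\theta).$$
Lemma 5 transfers this limit to $L_n$.

The function $A$ is continuous and $\pi$ has full support. Hence $\{\theta\in U:A(\theta)<\inf_UA+\epsilon\}$ has positive prior mass for every $\epsilon>0$. It follows that
$$n^{-\gamma}\log\int_UL_n\,d\pi\to-\frac{1-\gamma}{2\gamma}c_*\inf_UA .$$
Subtracting the same limit for $U=\Theta$ completes the proof. ∎

### B.5 Proof of Theorem 2

Let $\Lambda(t)=(1+t)\log(1+t)-t$ and $\bar h=E_{\Pi_n}h$. Then
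$$\mathcal I_n(x)=\int\big\{E_{\Pi_n}\Lambda(h)-\Lambda(\bar h)\big\}f^*\,dy,\qquad\int\mathrm{KL}(\bar f_n\|f^*)\,q\,dx=P\Lambda(\bar h).\tag{16}$$

For real $a,t$ with $a+t\ge-1$, and $0<\epsilon\le1$, we have
$$|\Lambda(a+t)-a^2/2|\le C\big\{|a|^3+\epsilon a^2+\epsilon^{-1}\psi(t)\log(e+|t|)\big\}.\tag{17}$$
For $|t|\le1$, this follows from $|\Lambda(r)-r^2/2|\le C|r|^3$ and $|at|\le\epsilon a^2+t^2/\epsilon$. For $|t|>1$, the left side is at most $C\{1+|a|^3+|t|\log(e+|t|)\}$, and $1\le|t|\le2\psi(t)$.

By considering $|t|\le n$ and $|t|>n$ separately, we also have $\psi(t)\log(e+|t|)\le C\psi_n(t)\log n$.

Apply (17) with $\epsilon=n^{-\eta/2}$ to $(a,t)=(h_0,h-h_0)$ from Lemma 5. Lemmas 3 and 4 give $EPh_0^2=O(v)$ and $EP|h_0|^3=o(v)$. With (15), we obtain, uniformly in $\theta$,
$$P\big|E_{\rho_\theta}\Lambda(h)-\tfrac12(\hat h_\theta^2+\sigma_{n,\theta}^2)\big|=o(v).\tag{18}$$

Let $\bar h_0=E_{\Pi_n}\hat h_\theta$. Apply Jensen's inequality, first to the coupling and then to the posterior of $\theta$. It shows that the same three bounds hold for $(a,t)=(\bar h_0,\bar h-\bar h_0)$. Thus
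$$P\big|\Lambda(\bar h)-\tfrac12\bar h_0^2\big|=o(v).\tag{19}$$

Fix a minimizer $\theta^\circ$ of $A$. Theorem 1 and compactness give $E_{\Pi_n}|\theta-\theta^\circ|^2\to0$. By Lemma 4(c),
$$E_{\Pi_n}P(\hat h_\theta-\hat h_{\theta^\circ})^2=o(v).\tag{20}$$
In particular, the posterior variance $E_{\Pi_n}\hat h_\theta^2-\bar h_0^2$ is $o(v)$ in $L^1(P)$. Averaging (18) over $\theta$ and subtracting (19) gives
$$P\big|E_{\Pi_n}\Lambda(h)-\Lambda(\bar h)-\tfrac12E_{\Pi_n}\sigma_{n,\theta}^2\big|=o(v).$$
The first assertion now follows from (16), Lemma 3 and the concentration of $\varphi_\theta$ at $\varphi^\circ$.

For the second, (19), (20) and Lemma 4(b) give $P\Lambda(\bar h)/v\to\frac12(1-\gamma)c_*A(\theta^\circ)$, whereas $\int Jq\,dx=\frac12c_*A(\theta^\circ)$. ∎

### B.6 Proof of Theorem 3

Now let $h$ be $\log(f_{\theta,V}/f^*)$ minus its $P$-mean. It is Gaussian under the prior, with mean $t_\theta$ equal to the centred version of $\log(\varphi_\theta/f^*)$. Its Cameron–Martin space consists of the functions $w\circ\Phi_\theta-P(w\circ\Phi_\theta)$ with $w\in H^s(\mathbb R)$, under the quotient norm. Lemma 1 and (3) hold by the same proofs. Define $\Gamma_\theta$ and $\tilde L_n$ as before.

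*Variance.* With $g=(f^*/\varphi_\theta)\circ\Phi_\theta^{-1}$, $u=\Phi_\theta(y)$ and $\bar w=\int_0^1gw_1$, we have
$$\sigma_{n,\theta}^2(y)=\sup_{w_1}\frac{(w_1(u)-\bar w)^2}{\|w_1\|^2+n\int_0^1g(w_1-\bar w)^2},$$
where $\|\cdot\|$ is the Cameron–Martin norm of $V$. Substitute $w_1(u+\varrho\zeta)=w(\zeta)$ and follow Lemma 3, with $w$ in place of $\partial_1w$, $m=g$ and $T=\tau^2|\xi|^{-2s}$.

Only the centring is new. In the lower bound, compactly supported test functions have $\bar w=O(\varrho)$, and centring decreases the denominator. In the upper bound, $\int e=1$ gives
$$w(0)-\bar w=\int e\,(w-\bar w)+(2\pi)^{-1}\int(1-\hat e)\hat w .$$
The integral over $Q_n^c$ remains negligible, because $|\bar w|\le\|w\|_\infty\le C\varrho^{-s}\mathcal N_n(w)^{1/2}$.

Hence $\sigma_{n,\theta}^2/v\to c_*(f^*/\varphi_\theta)^{\gamma-1}$, and the $P$-integral of this limit is $c_*A_{\log}(\theta)$. The proof of Lemma 4 used only Lemmas 1 and 3, the bound (3), and $Pk=0$. It therefore holds with $A_{\log}$, and (7) is unchanged.

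*Comparison.* The log likelihood ratio is $S(h)-n\log Pe^h$, so the remainder is
$$\Delta(h)=\tfrac n2Ph^2-n\log Pe^h .$$
Suppose $a=|h_0|_*\le a_n$. Taylor expansion gives $|\Delta(h_0)|\le Cna^3$. Jensen's inequality under the probability measure $(1+h_0)P$ gives
$$\log Pe^{h_0+k}\ge P\{h_0(h_0+k)\}-P\Lambda(h_0)\ge\tfrac12Ph_0^2+P(h_0k)-Ca^3 .$$
Thus $\Delta(h_0+k)\le\frac12\|k\|_{n,\theta}^2+Cna^3$.

For $a>a_n$, the bound $Pe^h\ge1$ gives $\Delta(h_0+k)\le\frac12\|k\|_{n,\theta}^2+Cn^2a^2$.

We have obtained (13), and (14) without the term $\mathcal E(k)$. The likelihood grows at most exponentially in $\|h\|_\infty$, so the divergence in (11) is again finite. The argument of Lemma 5 gives $|\log L_n-\log\tilde L_n|\le Cn^{\gamma-\eta}$, and we conclude as in Section B.4. ∎
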